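\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\wh{\widehat}\def\wt{\widetilde}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bD{{\mathbf D}}\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}\def\bG{{\mathbf G}}\def\bH{{\mathbf H}}\def\bI{{\mathbf I}}
\def\bJ{{\mathbf J}}\def\bM{{\mathbf M}}\def\bN{{\mathbf N}}\def\bO{{\mathbf O}}
\def\bP{{\mathbf P}}\def\bS{{\mathbf S}}\def\bW{{\mathbf W}}\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}\def\bZ{{\mathbf Z}}
\def\ba{{\mathbf a}}\def\bb{{\mathbf b}}\def\bc{{\mathbf c}}\def\bd{{\mathbf d}}
\def\be{{\mathbf e}}\def\bff{{\mathbf f}}\def\bg{{\mathbf g}}\def\br{{\mathbf r}}
\def\bw{{\mathbf w}}\def\bx{{\mathbf x}}\def\by{{\mathbf y}}
\def\bla{\boldsymbol\lambda}\def\bth{\boldsymbol\theta}\def\bSi{\boldsymbol\Sigma}
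\def\bve{\boldsymbol\varepsilon}\def\bDe{\boldsymbol\Delta}\def\bGa{\boldsymbol\Gamma}
\def\bOm{\boldsymbol\Omega}\def\bxi{\boldsymbol\xi}\def\brho{\boldsymbol\rho}
\def\bom{\boldsymbol\omega}\def\bphi{\boldsymbol\phi}\def\bPhi{\boldsymbol\Phi}
\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cI{{\mathcal I}}
\def\cU{{\mathcal U}}\def\cV{{\mathcal V}}\def\cP{{\mathcal P}}
\def\E{{\rm E}}\def\cov{{\rm Cov}}\def\var{{\rm Var}}
\newcommand{\qqed}{\hfill$\Box$\medskip}

\begin{document}

\title{Root-$n$ Estimation for Spatio-Temporal Models with Unknown\\
Diagonal Coefficients in Ultra-High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatio-temporal autoregressions in which each of $p$ locations has its own
coefficients. With $n$ observations, the generalized Yule-Walker estimator is known to be
asymptotically normal when $p=o(\sqrt n)$. We construct a polynomial-time estimator which is
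root-$n$ consistent and asymptotically normal when $\log p=o(n^{1/3})$ and all locations are well
identified. It needs no sparsity and no external instruments, and the errors may be spatially
correlated with only $4+\gamma$ moments. Under conditional homoskedasticity it attains the variance
of the optimal instruments. More generally, if $s$ locations are poorly identified, the conclusion
holds at every other location provided that $\{s+\log(np)\}\log^2(np)=o(n)$. A lower bound shows
that a polynomial restriction on $s$ cannot be avoided. A variant of the estimator attains the
minimax rate $\sqrt{\log p/n}$ for the largest error over all locations.
\end{abstract}

\section{Introduction}

Spatial dynamic panel data models explain the observation at a location by its own past and by the
present and past of its neighbours; see Yu et al.\ (2008). Dou, Parrella and Yao (2016), referred to
as DPY below, let the three coefficients of this model vary over the $p$ locations and leave the
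error covariance unspecified. They deal with the endogeneity by fitting each row of a Yule-Walker
equation by least squares. Their main result, Theorem 2, gives asymptotic normality for
$p=o(\sqrt n)$, and the rate $p/n$ for larger $p=o(n)$. Their Theorem 3 permits any $p$, but assumes
that $o(\sqrt n)$ selected equations already identify the coefficients.

Gao et al.\ (2019) obtain the same two ranges of $p$ for banded coefficient matrices. Ma et al.\
(2023) and Reuvers and Wijler (2024) treat sparse coefficient matrices by bagging and by
penalization, respectively. Dou et al.\ (2025) extend the diagonal model to matrix time series, with
dimensions growing more slowly than $n$. Other results for heterogeneous coefficients rest on
additional information. Aquaro et al.\ (2021) take the errors to be uncorrelated across locations,
Chen et al.\ (2025) build instruments from covariates, and Gao et al.\ (2026) allow $p\gg n$ in a
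model without the contemporaneous term.

Each row of the DPY model is a regression with $p$ instruments. The theory for a single such
regression offers two routes. One assumes an approximately sparse first stage (Belloni et al.,
2012). The other requires the concentration parameter to dominate $\sqrt p$ (Chao and Swanson, 2005;
Mikusheva and Sun, 2022), which here would mean $p=o(n^2)$ even for consistency.

We show that neither restriction is needed once the rows are estimated together. The dimension then
enters only through $\log p$. What has to be small in relation to $n$ is the number $s$ of poorly
identified locations. For $s=0$ we obtain root-$n$ asymptotic normality at every location when
$\log p=o(n^{1/3})$. If only the location of interest is assumed to be identified, we still cover
$p=o(n/\log^2n)$, while no estimator is uniformly consistent for $p\ge n^{10}$. To our knowledge,
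root-$n$ inference for this model with $p\gg n$ has previously required some small set of
instruments to be sufficient. Our moment and dependence conditions hold under the primitive
conditions B1--B3 of DPY with bounded coefficients, but they are more restrictive than the general
mixing condition of that paper; see Remark 1.

Several ingredients are classical. Instruments computed from the restricted reduced form go back to
Brundy and Jorgenson (1971), and to Lee (2003) for spatial models. Iteration between the structural
and reduced forms is the idea of the fix-point method of Wold (1965). We also use sample splitting
(Angrist and Krueger, 1995; Mikusheva, 2021) and medians of means (Nemirovsky and Yudin, 1983).
Reduced-form instruments need a consistent initial estimator, and finding one is the difficulty when
$p$ is large. The new step is an iteration which converges without an initial estimator and, when
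$s=0$, halves the number of unresolved locations in each round.

Section 2 describes the model and the estimators. Section 3 states the asymptotic results and the
lower bounds, and Section 4 lists what remains open. The proofs are collected in the Appendix.

\section{Model and Estimation Method}

\subsection{Models}

We observe $\by_0,\ldots,\by_n\in\mathbb R^p$ from the stationary, mean zero process
\begin{equation}\label{model}
\by_t=D(\bla_0)\bW\by_t+D(\bla_1)\by_{t-1}+D(\bla_2)\bW\by_{t-1}+\bve_t,
\qquad \cov(\by_{t-1},\bve_t)=0 .
\end{equation}
Here $D(\bla_k)={\rm diag}(\lambda_{k1},\ldots,\lambda_{kp})$, and $\bW$ is a known weight matrix
with zero diagonal and rows $\bw_i^T$. The parameter of location $i$ is
$\bth_i=(\lambda_{0i},\lambda_{1i},\lambda_{2i})^T$. Put
\[
\bS=\bI-D(\bla_0)\bW,\qquad \bA=\bS^{-1}\{D(\bla_1)+D(\bla_2)\bW\},\qquad
\bSi_v=\E(\by_{t+v}\by_t^T).
\]
Then $\by_t=\bA\by_{t-1}+\bS^{-1}\bve_t$ and $\bSi_1=\bA\bSi_0$. With $\be_i$ the $i$-th coordinate
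vector, the Yule-Walker equations for location $i$ read
\begin{equation}\label{yw}
\bSi_1^T\be_i=\bX_i\bth_i,\qquad
\bX_i=(\bSi_1^T\bw_i,\bSi_0\be_i,\bSi_0\bw_i)=\bSi_0\bG_i,\qquad
\bG_i=(\bA^T\bw_i,\be_i,\bw_i).
\end{equation}
DPY reduce these $p$ equations to three by multiplying by a sample version of $\bX_i^T$, whose error
is of order $\sqrt{p/n}$. We multiply by an estimate of $\bG_i^T$, and so we first estimate $\bA$.

\subsection{A pilot estimator for the reduced form}

The construction rests on one observation. For an arbitrary $p\times p$ matrix $\bB$, the $j$-th row
of $\bS(\bA-\bB)$ is the transpose of
\begin{equation}\label{key}
\lambda_{1j}\be_j+\lambda_{2j}\bw_j-\bB^T\be_j+\lambda_{0j}\bB^T\bw_j
\ \in\ \cV_j(\bB)\equiv{\rm span}(\be_j,\bw_j,\bB^T\be_j,\bB^T\bw_j).
\end{equation}
This space is known and has dimension at most four. A few moments per location therefore suffice to
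detect the error of $\bB$, however poor $\bB$ is. Let the columns of $\bZ_j=\bZ_j(\bB)$ be the
Gram-Schmidt orthonormal basis of $\cV_j(\bB)$.

The method has two inputs, an integer $m$ and a constant $K\ge1$; see Section 3. Put
\begin{gather*}
\eta=\frac1{4K^3},\qquad \nu=\frac1{256K^{10}},\qquad
T_1=\lceil\nu^{-1}\log(36K^9)\rceil,\qquad T_2=\lceil\nu^{-1}\log n\rceil,\\
R=\lceil\log_2p\rceil+1,\qquad Q=R(T_1+1)+T_2,\qquad L=2\lceil\log_2(np)\rceil+1 .
\end{gather*}
A \emph{block} of length $k$ starting at time $t_0$ skips $m$ periods and produces
\[
\wh\bSi_v=\frac1k\sum_{t=t_0+m+1}^{t_0+m+k}\by_{t-1+v}\by_{t-1}^T,\qquad v=0,1 .
\]
The next block starts at $t_0+m+k$. A \emph{batch} consists of $L$ consecutive blocks. For a given
batch, $[\ba,\bb]_v$ denotes the median of the $L$ values of $\ba^T\wh\bSi_v\bb$. We write
$[\ba,\bZ_j]_v$ for the vector of these medians as $\bb$ runs over the columns of $\bZ_j$. It
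estimates $\bZ_j^T\bSi_v^T\ba$.

We maintain a set $\cU$ of unresolved locations, and a stored estimate
$\bar\bth_j=(\bar\lambda_{0j},\bar\lambda_{1j},\bar\lambda_{2j})^T$ for each $j\notin\cU$. Two
operations are used.

\medskip\noindent{\bf Descent.}
Let $\bar\bS$ and $\bar\bD$ have the rows $(\be_j-\bar\lambda_{0j}\bw_j)^T$ and
$(\bar\lambda_{1j}\be_j+\bar\lambda_{2j}\bw_j)^T$, $j\notin\cU$. Put $\bP=\bI-\bar\bS^+\bar\bS$,
where $+$ denotes the Moore-Penrose inverse, and start from $\bB=\bar\bS^+\bar\bD$. If no location is
resolved, take $\bP=\bI$ and $\bB=\mathbf 0$. One step computes
\[
\br_j(\ba)=\bZ_j\big([\ba,\bZ_j]_1-[\bB^T\ba,\bZ_j]_0\big),\qquad j\in\cU,\quad \ba\in\{\be_j,\bw_j\},
\]
with $\bZ_j=\bZ_j(\bB)$, and replaces $\bB$ by
\begin{equation}\label{step}
\bB+\eta\,\bP(\wh\bF_1+\bW^T\wh\bF_2).
\end{equation}
The $j$-th rows of $\wh\bF_1$ and $\wh\bF_2$ are $\br_j(\be_j)^T$ and $\br_j(\bw_j)^T$ for
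$j\in\cU$, and zero otherwise.

\medskip\noindent{\bf Fit.}
Given $\bB$, the fit at location $j$ is
\begin{equation}\label{fit}
\bar\bth_j=\wh\bGa_j^+[\be_j,\bZ_j]_1,\qquad
\wh\bGa_j=\big([\bw_j,\bZ_j]_1,\ [\be_j,\bZ_j]_0,\ [\bw_j,\bZ_j]_0\big).
\end{equation}
It is \emph{accepted} if $\sigma_{\min}(\wh\bGa_j)\ge1/(4K^3)$, where
$\sigma_{\min}(\bGa)=\min_{\|\bc\|_2=1}\|\bGa\bc\|_2$.

\medskip
Begin with $\cU=\{1,\ldots,p\}$ and carry out $R$ rounds. Each round runs a descent of $T_1$ steps
and then fits all $j\in\cU$ with the resulting $\bB$. The accepted fits are stored, and their
locations leave $\cU$. After the last round, run a descent of $T_2$ steps and call its output
$\wh\bA$. Every descent step, and every set of fits, uses the next batch in time, with $k=m$. Thus
$\wh\bA$ depends only on the data up to time $n_0=2mLQ$.

\subsection{A root-$n$ consistent estimator for large $p$}

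Now compute $\wh\bSi_0,\wh\bSi_1$ from the single block which starts at $n_0$ and has length
$n_1=n-n_0-m$. Our estimator is
\begin{equation}\label{est}
\wh\bth_i=(\wh\bG_i^T\wh\bX_i)^{-1}\wh\bG_i^T\wh\bSi_1^T\be_i,\qquad
\wh\bG_i=(\wh\bA^T\bw_i,\be_i,\bw_i),\quad
\wh\bX_i=(\wh\bSi_1^T\bw_i,\wh\bSi_0\be_i,\wh\bSi_0\bw_i).
\end{equation}
We set $\wh\bth_i=\mathbf 0$ if the inverse does not exist or the result has norm greater than $2K$.

To control all locations at once under heavy tails we use a variant $\wt\bth_i$. It is the fit
(\ref{fit}) with $\bB=\wh\bA$, computed from the batch which starts at $n_0$ and has block length
$\lfloor(n-n_0)/L\rfloor-m$. Both estimators take a number of operations polynomial in $n$ and $p$.

\section{Theoretical properties}

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and
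$\|X\|_{L_r}=(\E|X|^r)^{1/r}$. Let $\cF_t=\sigma(\by_j,j\le t)$. Let $\alpha(k)$ and $\beta(k)$ be the
$\alpha$- and $\beta$-mixing coefficients between $\cF_0$ and $\sigma(\by_j,j\ge k)$. The dimension
$p\ge3$ and the model may change with $n$, while $K\ge1$ and $\gamma>0$ are fixed. The letter $C$
denotes positive constants which depend only on $K$ and $\gamma$. Put
\[
\cI=\{i:\sigma_{\min}(\bX_i)\ge1/K\},\qquad s=p-|\cI|,\qquad \ell=\log(np).
\]
We call the locations in $\cI$ well identified. This is the rank condition of DPY made uniform in
$p$.

\begin{itemize}
\item[A1.] $\bS$ is invertible, and $\|\bW\|_2$, $\|\bS^{-1}\|_2$ and $\max_i\|\bth_i\|_2$ are at
most $K$.
\item[A2.] (a) $\{\by_t\}$ is strictly stationary, the eigenvalues of $\bSi_0$ lie in $[1/K,K]$, and
$\|\ba^T\by_t\|_{L_{4+\gamma}}\le K$ for every unit vector $\ba$.

(b) One of the following holds.
\begin{itemize}
\item[(I)] The vectors $\bve_t$ are i.i.d.\ over $t$, and $\|\bA^k\|_2\le Ke^{-k/K}$ for all $k$.
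\item[(II)] $\alpha(k)\le Ke^{-k/K}$ for all $k$.
\item[(III)] $\beta(k)\le b_k$ for a fixed sequence with $\sum_{k\ge1}b_k^{\gamma/(4+\gamma)}\le K$.
\end{itemize}
\item[A3.] $(s+\ell^q)/m\to0$ and $m\ell^2/n\to0$, where $q=1$ under (I) or (II), and $q=2$ under
(III).
\end{itemize}

An $m$ satisfying A3 exists if and only if
\[
(s+\ell^q)\,\ell^2=o(n).
\]
For $s=0$ this means $\log p=o(n^{1/3})$ under (I) or (II), and $\log p=o(n^{1/4})$ under (III). Since
$s\le p$, it also holds whenever $p=o(n/\log^2n)$. The choice $m=\lfloor n/(\ell^2\log n)\rfloor$
needs no knowledge of $s$ and costs one further factor $\log n$.

\medskip\noindent{\bf Remark 1}.
Conditions B1--B3 of DPY ask for errors which are i.i.d.\ over locations and time with $4+\gamma$
moments, and for bounded row and column sums of $|\bW|$, $|\bS^{-1}|$ and $\sum_{j\ge0}|\bA^j|$
(entrywise absolute values). With bounded $\bth_i$ they imply A1 and A2. Indeed, bounded row and
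column sums bound the operator norm. The norm $v(\bx)=\sum_{j\ge0}\|\bA^j\bx\|_1$ satisfies
$\|\bx\|_1\le v(\bx)\le c\|\bx\|_1$ for a constant $c$, so
$v(\bA\bx)=v(\bx)-\|\bx\|_1\le(1-1/c)v(\bx)$. The same applies to $\bA^T$, and (I) follows. A2(a) then
follows from Rosenthal's inequality and $\bSi_0\ge\var(\bS^{-1}\bve_t)$. On the other hand, the general
condition A2 of DPY allows polynomial $\alpha$-mixing, has no eigenvalue bounds, and bounds moments in
only a few directions. We do not cover all such processes.

\medskip\noindent{\bf Remark 2}.
Our conditions allow the information to be spread over all $p$ equations in (\ref{yw}). Let $p-1$ be a
prime congruent to 1 modulo 4, and let $\bW$ be the normalized Paley conference matrix. It is
symmetric, its off-diagonal entries are $\pm(p-1)^{-1/2}$, and $\bW^2=\bI$. Take i.i.d.\ standard normal
errors, $\bla_0=\bla_2=\mathbf 0$, and $\lambda_{1i}=\pm1/2$ with sum zero. Then $\bSi_0=\frac43\bI$. The
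vector $\bA^T\bw_i$ has norm $1/2$, is orthogonal to $\be_i$, and has inner product $O(1/p)$ with
$\bw_i$. Hence $s=0$ for a suitable $K$. Yet every entry of the first column of $\bX_i$ is
$O(p^{-1/2})$, so any $o(p)$ equations form an asymptotically singular system. Higher powers of $\bW$
supply no further instruments.

\subsection{Asymptotics with diverging $p$}

\begin{proposition}\label{pilot}
Let A1--A3 hold. Then $n_0=o(n)$ and, with probability tending to one,
\[
\|\wh\bA-\bA\|_2\le\delta_n\equiv C\sqrt{(s+1)/m}\to0 .
\]
\end{proposition}

Define
\[
\bH_i=\bG_i^T\bSi_0\bG_i=\bX_i^T\bSi_0^{-1}\bX_i,\qquad
\bJ_i=\sum_{j=-\infty}^{\infty}
\cov(\bG_i^T\by_{j-1}\varepsilon_{i,j},\ \bG_i^T\by_{-1}\varepsilon_{i,0}).
\]

\begin{theorem}\label{clt}
Let A1--A3 hold. Let $i=i_n\in\cI$ be any sequence of locations for which the smallest eigenvalue of
$\bJ_i$ is bounded away from zero. Then, as $n\to\infty$,
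\[
\sqrt n\,\bJ_i^{-1/2}\bH_i(\wh\bth_i-\bth_i)\xrightarrow{d}N(0,\bI_3).
\]
\end{theorem}

Let $\wh\sigma_i^2$ be the mean squared residual of the $i$-th equation of (\ref{model}) over the
block used in (\ref{est}).

\begin{corollary}\label{eff}
Let A1--A3 hold and $i=i_n\in\cI$. Suppose that $\E(\varepsilon_{i,t}|\cF_{t-1})=0$, and that
$\E(\varepsilon_{i,t}^2|\cF_{t-1})=\sigma_i^2$ is non-random and bounded away from zero. Then
$\bJ_i=\sigma_i^2\bH_i$ and
\[
\sqrt n\,\wh\sigma_i^{-1}(\wh\bG_i^T\wh\bSi_0\wh\bG_i)^{1/2}(\wh\bth_i-\bth_i)\xrightarrow{d}N(0,\bI_3).
\]
Moreover, for every $p\times3$ matrix $\bZ$ with $\bZ^T\bX_i$ invertible,
\begin{equation}\label{opt}
\sigma_i^2\bH_i^{-1}\le\sigma_i^2(\bZ^T\bX_i)^{-1}\bZ^T\bSi_0\bZ(\bX_i^T\bZ)^{-1}.
\end{equation}
\end{corollary}

The left side of (\ref{opt}) is the asymptotic covariance of $\wh\bth_i$. The right side is that of the
estimator with instruments $\bZ^T\by_{t-1}$. For $\bZ=\bX_i$ it is the covariance in Theorems 1 and
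2(i) of DPY. The next result concerns all locations together. Part (i) extends the root-$n$ rate in
Corollary 1 of DPY, which requires $p=O(\sqrt n)$.

\begin{theorem}\label{unif}
Let A1--A3 hold and let $\cI$ be non-empty.
\begin{itemize}
\item[(i)] $|\cI|^{-1}\sum_{i\in\cI}\|\wh\bth_i-\bth_i\|_2^2=O_p(1/n)$.
\item[(ii)] With probability tending to one,
$\max_{i\in\cI}\|\wt\bth_i-\bth_i\|_2\le C\sqrt{\log(np)/n}$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}

Let $\cP(\bW)$ be the set of Gaussian models (\ref{model}) with weight matrix $\bW$ which satisfy A1,
A2(a) and (I). The infima below are over all estimators.

\begin{theorem}\label{lower}
Let $K$ exceed a constant depending only on $\gamma$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for all $n\ge1$ and $p\ge3$, some $\bW$ satisfies
\[
\inf_{\check\bth}\ \sup_{\cP(\bW):\,s=0}
P\Big(\max_i\|\check\bth_i-\bth_i\|_2\ge c\min\{1,\sqrt{\log p/n}\}\Big)\ge\frac12 .
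\]
\item[(ii)] If $p\ge n^{10}$, there are matrices $\bW=\bW_n$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\lambda}\ \sup_{\cP(\bW):\,1\in\cI}
P\big(|\check\lambda-\lambda_{01}|\ge1/2\big)\ge\frac12 .
\]
\end{itemize}
\end{theorem}

By (i), the rate in Theorem \ref{unif}(ii) is minimax optimal whenever $p$ is at least a positive power
of $n$. By (ii), Theorem \ref{clt} would be false, for every estimator, if $s$ were deleted from A3.
Identification of the other locations is thus essential for reaching super-polynomial $p$.

\section{Final remark}

For the diagonal coefficient model, the polynomial restriction on the number of locations can be
replaced by one on the number of poorly identified locations. Three gaps remain. The critical order of
$s$ is located only between $n$, up to logarithms, and $n^{10}$. For $s=0$, consistency at all locations
together requires $\log p=o(n)$, whereas we assume $\log p=o(n^{1/3})$. Finally, the method needs the
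bound $K$, and the constants in Section 2.2 were chosen to keep the proofs short. They are very
conservative, and we make no claim about performance in small samples.

\section*{Appendix: Proofs}

We first prove the results of Section 3. They rely on Lemmas \ref{lfit}--\ref{lmed}, which are proved
independently at the end. A median is called \emph{$\tau$-accurate} if
$|[\ba,\bb]_v-\ba^T\bSi_v\bb|\le\tau\|\ba\|_2\|\bb\|_2$. We write $\tau_0>0$ for a sufficiently small
constant depending only on $K$.

We use two standard inequalities; see Section 2.6 of Fan and Yao (2003). Davydov's inequality states
that $|\cov(X,Y)|\le8\alpha^{1-1/r-1/r'}\|X\|_{L_r}\|Y\|_{L_{r'}}$ for $r,r'\in(1,\infty]$ with
$1/r+1/r'<1$, where $\alpha$ is the mixing coefficient between $X$ and $Y$. The Volkonskii-Rozanov
inequality states that $|\E\prod_{j\le N}X_j-\prod_{j\le N}\E X_j|\le16N\alpha(k)$ if $|X_j|\le1$ and
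the $X_j$ depend on successive time intervals at distance at least $k$. Recall also that
$\alpha(k)\le\beta(k)$. Under (III), monotonicity of $\beta$ gives
\begin{equation}\label{beta}
\beta(k)^{\gamma/(4+\gamma)}\le K/k .
\end{equation}

\medskip\noindent{\bf Proof of Proposition \ref{pilot}.}
Since $Q,L\le C\ell$, A3 gives $n_0=o(n)$. Each batch is used for at most $16p$ medians, whose arguments
are determined before the batch starts. By Lemma \ref{lmed}, all of them are $\tau$-accurate with
$\tau=4\sqrt{C_0/m}$, except with probability at most $Q(16p2^{-L}+L\pi_n)$. This tends to zero, because
$2^{-L}\le(np)^{-2}$ and A3 implies $\ell^2\pi_n\to0$. We work on the event of accuracy, with $n$ large.

By Lemma \ref{lfit}(a), every stored estimate is within $C_1\tau$ of its true value. This bound does not
depend on earlier rounds, so Lemma \ref{ldesc} applies to every descent. Consider a round starting with
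$u=|\cU|$. By the choice of $T_1$, its descent ends at a matrix $\bB$ with
\[
\|\bA_*-\bB\|_F\le\sqrt u\,(K^{-5}/12+C\tau)\le\sqrt u\,K^{-5}/6 .
\]
The number of $j$ with $\|(\bA_*-\bB)^T\bw_j\|_2>K^{-4}/4$ is therefore at most
\[
16K^8\|\bW(\bA_*-\bB)\|_F^2\le16u/36\le u/2 .
\]
For every other $j$ we have $\|(\bA-\bB)^T\bw_j\|_2\le K^{-4}/4+C\tau\le K^{-4}/2$. By Lemma
\ref{lfit}(b), such a $j\in\cU$ is accepted if it belongs to $\cI$. The round thus leaves at most
$u/2+s$ locations unresolved. After $R$ rounds $|\cU|\le2^{-R}p+2s<2s+1$, so $|\cU|\le2s$. Applying Lemma
\ref{ldesc} to the last descent gives
\[
\|\wh\bA-\bA\|_2\le\sqrt{2s}\,(3K^4/n+C\tau)+C\tau\le C\sqrt{(s+1)/m}.
\]
\qqed

\noindent{\bf Proof of Theorem \ref{clt}.}
Let $\bN_v=\wh\bSi_v-\bSi_v$ for the block in (\ref{est}), and let sums over $t$ range over this block.
Note that $n_1/n\to1$. By (\ref{model}) and (\ref{yw}),
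\[
\bxi_i\equiv\wh\bSi_1^T\be_i-\wh\bX_i\bth_i=\frac1{n_1}\sum_t\by_{t-1}\varepsilon_{i,t}
=\bN_1^T(\be_i-\lambda_{0i}\bw_i)-\bN_0(\lambda_{1i}\be_i+\lambda_{2i}\bw_i).
\]
Let $\cG$ be the intersection of $\{\|\wh\bA-\bA\|_2\le\delta_n\}\in\cF_{n_0}$ with the event $\cE$ of
Lemma \ref{lmom} for this block. Then $P(\cG)\to1$. We have $\|\bA\|_2\le2K^3$, and $\wh\bG_i$ is
$\cF_{n_0}$-measurable. Hence Lemma \ref{lmom} gives, uniformly in $i$,
\begin{equation}\label{mom}
\begin{split}
\E\big[1_\cG\{\|\wh\bG_i^T(\wh\bX_i-\bX_i)\|_F^2+\|\wh\bG_i^T\bxi_i\|_2^2\}\big]&\le C/n,\\
\E\big[1_\cG\|(\wh\bG_i-\bG_i)^T\bxi_i\|_2^2\big]&\le C\delta_n^2/n .
\end{split}
\end{equation}
On $\cG$ we also have
\begin{equation}\label{hess}
\|\wh\bG_i^T\wh\bX_i-\bH_i\|_2\le C\delta_n+\|\wh\bG_i^T(\wh\bX_i-\bX_i)\|_F .
\end{equation}
For $i\in\cI$ the eigenvalues of $\bH_i$ lie in $[K^{-3},C]$. The error of (\ref{est}) before
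truncation is $(\wh\bG_i^T\wh\bX_i)^{-1}\wh\bG_i^T\bxi_i=O_p(n^{-1/2})$. So the truncation is inactive
with probability tending to one, and
\[
\sqrt{n_1}\,\bH_i(\wh\bth_i-\bth_i)=\frac1{\sqrt{n_1}}\sum_t\bG_i^T\by_{t-1}\varepsilon_{i,t}+o_p(1).
\]

Fix a unit vector $\bc\in\mathbb R^3$. Put $\bg=\bG_i\bJ_i^{-1/2}\bc$ and
$\zeta_t=\bg^T\by_{t-1}\varepsilon_{i,t}$. By (\ref{model}), $\varepsilon_{i,t}$ is a linear form in
$(\by_t,\by_{t-1})$ with coefficients of bounded norm. Thus $\zeta_t$ is stationary, has mean zero and
long-run variance one, and is bounded in $L_{2+\gamma/2}$ uniformly in $n$. It remains to show that
$n_1^{-1/2}\sum_t\zeta_t\xrightarrow{d}N(0,1)$.

Under (I), the $\zeta_t$ are martingale differences satisfying Lyapunov's condition. Their average
conditional variance is $\var(\varepsilon_{i,t})\,\bg^T\wh\bSi_0\bg=1+o_p(1)$, by Lemma \ref{lmom}. The
martingale central limit theorem applies.

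Under (II) or (III) we use truncation and Bernstein's blocks, as DPY do. Let $\zeta_t'$ be
$\zeta_t1\{|\zeta_t|\le M\}$ minus its mean, and let $\zeta_t''=\zeta_t-\zeta_t'$. By Davydov's
inequality, the autocovariances of these sequences are dominated by one summable sequence, for all $n$
and $M$. Also $\var(\zeta_t'')=O(M^{-\gamma/2})$. By dominated convergence, as $M\to\infty$ the variance
of $n_1^{-1/2}\sum_t\zeta_t''$ tends to zero and the long-run variance $v_{n,M}$ of $\zeta_t'$ tends to
one, both uniformly in $n$.

For fixed $M$, split $\sum_t\zeta_t'$ into alternating long and short segments, of lengths
$\lfloor\sqrt n/\log n\rfloor$ and $h=\lfloor\sqrt n/\log^2n\rfloor$. The short segments and the
remainder contain $o(n)$ terms, so their sum has variance $o(n)$. By the Volkonskii-Rozanov inequality,
treating the long segments as independent changes the characteristic function by
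$O\{\sqrt n\,(\log n)\,\alpha(h)\}$. This is $o(1)$ by (II) or (\ref{beta}). The sum over each long
segment is bounded by $2M\sqrt n/\log n$, so Lindeberg's condition holds. The variances of these sums
add up to $n_1\{v_{n,M}+o(1)\}$. Hence the characteristic function of $n_1^{-1/2}\sum_t\zeta_t'$ at $x$
is $\exp(-x^2v_{n,M}/2)+o(1)$. Letting $M\to\infty$ finishes the proof.
\qqed

\noindent{\bf Proof of Corollary \ref{eff}.}
The identity $\bJ_i=\sigma_i^2\bH_i$ follows by conditioning. Proposition \ref{pilot} and Lemma
\ref{lmom} give $\wh\bG_i^T\wh\bSi_0\wh\bG_i=\bH_i+o_p(1)$. The variables
$\varepsilon_{i,t}^2-\sigma_i^2$ are martingale differences with bounded variance, so their average is
$o_p(1)$. The three regressors have bounded second moments and $\wh\bth_i-\bth_i=o_p(1)$. Hence
$\wh\sigma_i^2=\sigma_i^2+o_p(1)$, and the limit follows from Theorem \ref{clt}. Finally,
$\bSi_0^{-1/2}\bX_i\bH_i^{-1}\bX_i^T\bSi_0^{-1/2}$ is an orthogonal projection. Thus
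$\bX_i\bH_i^{-1}\bX_i^T\le\bSi_0$, which implies (\ref{opt}).
\qqed

\noindent{\bf Proof of Theorem \ref{unif}.}
(i) Since $\|\bth_i\|_2\le K$, the truncation never increases the error, and the error never exceeds
$3K$. Let $i\in\cI$. If $\|\wh\bG_i^T\wh\bX_i-\bH_i\|_2\le K^{-3}/2$, the error is at most
$2K^3\|\wh\bG_i^T\bxi_i\|_2$. By (\ref{mom}), (\ref{hess}) and Markov's inequality, for large $n$ the
part of $\cG$ on which this condition fails has probability at most $C/n$. Therefore
$\E(1_\cG\|\wh\bth_i-\bth_i\|_2^2)\le C/n$. The event $\cG$ does not depend on $i$, so we may average
over $\cI$ and apply Markov's inequality.

(ii) The block length used for $\wt\bth_i$ is at least $n/(2L)$ for large $n$. By Lemma \ref{lmed}, with
probability tending to one all the medians involved are $C\sqrt{\ell/n}$-accurate. By Proposition
\ref{pilot} we may also assume that $\max_i\|(\wh\bA-\bA)^T\bw_i\|_2\le K^{-4}/2$. The two parts of Lemma
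\ref{lfit} now give the bound.
\qqed

\noindent{\bf Proof of Theorem \ref{lower}.}
In this proof $C$ is an absolute constant.

(i) Let $\bw_i=\be_{i+1}$, with indices modulo $p$. For $j=0,\ldots,p$, let model $P_j$ have
$\lambda_{0i}=0$, $\lambda_{1i}=h1\{i=j\}$ and $\lambda_{2i}=1/4$ for $1\le i\le p$, where $0<h\le1/4$.
Then $\|\bA\|_2\le1/2$. Take $\bve_t$ i.i.d.\ $N(0,\bI-\bA\bA^T)$, so that $\bSi_0=\bI$ and
$\bX_i=(\lambda_{1,i+1}\be_{i+1}+\be_{i+2}/4,\ \be_i,\ \be_{i+1})$. For large $K$ these models lie in
$\cP(\bW)$ and have $s=0$.

Under $P_j$ and $P_0$, the covariance matrices of $(\by_t,\by_{t-1})$ have eigenvalues in $[1/2,3/2]$
and differ by $\sqrt2h$ in Frobenius norm. Both processes are Markov with the same marginal law, so their
Kullback-Leibler divergence is at most $Cnh^2$. This is at most $a\log p$, with $a=1/200$, if $h$ is a
small multiple of $\min\{1,\sqrt{\log p/n}\}$. The parameters are $h$ apart in the maximum norm. By
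Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator errs by at least $h/2$ under some $P_j$ with
probability at least
\[
\frac{\sqrt p}{1+\sqrt p}\Big(1-2a-\sqrt{2a/\log p}\Big)\ge\frac12 .
\]

(ii) We construct priors with $\lambda_{01}=\vartheta$, for $\vartheta=0$ and $\vartheta=1$. We then show
by the second moment method (Ingster and Suslina, 2003) that both mixtures approach the same law.

\emph{The models.} Let $r$ be a power of two in $[n^{2.1},2n^{2.1})$, and let $d=\lceil n^{7.5}\rceil$.
Let $\bO=(O_{cb})$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. Besides location 1,
label some locations $z_b$, $x_{bk}$ and $v_{ck}$, for $b,c\le r$ and $k\le d$. This is possible since
$1+r+2rd\le n^{10}$ for large $n$. All weights and coefficients not listed below are zero.
\begin{center}
\begin{tabular}{lll}
location & weights & coefficient\\ \hline
$x_{bk}$ & $d^{-1/2}$ on $z_b$ & $\lambda_2=\psi_{bk}/2$\\
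$v_{ck}$ & $O_{cb}$ on $x_{bk}$, $b\le r$ & $\lambda_0=\phi_{ck}$\\
$1$ & $(rd)^{-1/2}$ on every $v_{ck}$ & $\lambda_0=\vartheta$
\end{tabular}
\end{center}
Under the prior, $\bom$ and $\bphi_k=(\phi_{1k},\ldots,\phi_{rk})^T$, $k\le d$, are independent and
uniform on $\{-1,1\}^r$, and $\psi_{bk}=\omega_b\,{\rm sign}\{(\bO^T\bphi_k)_b\}$ with
${\rm sign}(0)=0$. Put
\[
\mu=\E|(\bO^T\bphi_k)_b|,\qquad \brho=\frac{\mu\bom}{2\sqrt r},\qquad
\bff=\bw_1+\vartheta\be_1,\qquad \bOm=\bI-\frac{\mu^2}4\bff\bff^T .
\]
The variable $(\bO^T\bphi_k)_b$ has second moment 1 and fourth moment at most 3. So
$3^{-1/2}\le\mu\le1$ by H\"older's inequality, and $\bOm\ge\bI/2$. Let $\bS^{-1}\bve_t$ be i.i.d.\
$N(0,\bOm)$.

We have $\|\bW\|_2=1$ and $\{D(\bla_0)\bW\}^3=\mathbf 0$, so $\|\bS^{-1}\|_2\le3$ and $\|\bA\|_2\le2$.
Only the $z$-columns of $\bA$ are nonzero, and its $z$-rows vanish. Hence $\bA^2=\mathbf 0$ and
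$\bSi_0=\bOm+\bA\bOm\bA^T$, and all these models lie in $\cP(\bW)$. Let $\bM$ consist of the
$z$-columns of $\bA$. Its first row is $\vartheta\bw_1^T\bM$, and its other nonzero entries are
\[
M_{x_{bk},b}=\frac{\psi_{bk}}{2\sqrt d},\qquad
M_{v_{ck},b}=\frac{\phi_{ck}O_{cb}\psi_{bk}}{2\sqrt d}.
\]
By symmetry, $\E(\psi_{bk}|\bom)=0$ and $\E(\phi_{ck}O_{cb}\psi_{bk}|\bom)=\omega_b\mu/r$. Thus
$\bar\bM\equiv\E(\bM|\bom)=\bff\brho^T$. The $b$-th entry of $\bM^T\bw_1$ is
$\omega_b(2\sqrt r\,d)^{-1}\sum_k|(\bO^T\bphi_k)_b|$, so $\E\|\bM^T\bw_1-\brho\|_2^2\le1/(4d)$. The
columns of $\bG_1$ have disjoint supports, and $\|\brho\|_2=\mu/2\ge12^{-1/2}$. Hence $1\in\cI$ with
prior probability tending to one.

Add the $z$-coordinates of $\by_{-1}$ to the data. Those of $\by_n$ are standard normal and independent
of everything else, so they may be dropped. Let $N=n+1$, and let the $N\times r$ standard normal matrix
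$\bZ$ hold the $z$-coordinates at times $-1,\ldots,n-1$. From now on delete the $z$-coordinates from
$\bOm$, $\bff$, $\bw_1$, $\be_1$ and the rows of $\bM$. The remaining data form a matrix $\bY$ such that
$\bY-\bZ\bM^T$ is independent of $\bZ$ and has i.i.d.\ $N(0,\bOm)$ rows.

\emph{Replacing $\bM$ by $\bar\bM$.} Condition on $\bom$ and $\bZ$. Write
$\bM-\bar\bM=(\bI+\vartheta\be_1\bw_1^T)\sum_{k\le d}\bM_k$, where $\bM_k$ holds the centred rows
$x_{\cdot k}$ and $v_{\cdot k}$. The $\bM_k$ are independent, have mean zero and disjoint supports, and
satisfy $\|\bM_k\|_F^2\le Cr/d$. Let $\bM'$ be a conditionally independent copy of $\bM$, and put
\[
\bPhi=(\bI+\vartheta\bw_1\be_1^T)\bOm^{-1}(\bM'-\bar\bM)\bZ^T\bZ,
\qquad\mbox{so that}\quad\|\bPhi\|_F\le C\|\bZ^T\bZ\|_F .
\]
The $\chi^2$ divergence of the mixture over $\bM$ from the Gaussian law with mean $\bZ\bar\bM^T$
satisfies
\[
1+\chi^2=\E\exp\Big(\sum_k\langle\bM_k,\bPhi\rangle\Big)\le\exp\big(Cr\|\bZ^T\bZ\|_F^2/d\big).
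\]
The inequality is Hoeffding's lemma, applied to each $k$ given $\bM'$, together with the disjointness of
the supports. Now $\E\|\bZ^T\bZ\|_F^2=Nr(N+r+1)$ and $nr^3/d\to0$, so the exponent tends to zero in
probability. It does not involve $\bom$. The total variation distance is at most
$\min(1,\sqrt{\chi^2})$. Hence replacing $\bM$ by $\bar\bM$ changes the mixture law of $(\bZ,\bY)$ by
$o(1)$ in total variation.

\emph{Averaging over $\bom$.} With $\bM=\bar\bM$, the rows of $(\bZ,\bY)$ are i.i.d.\
$N(0,\bI+\bE_{\bom})$, where
\[
\bE_{\bom}=\begin{pmatrix}\mathbf 0&\brho\bff^T\\ \bff\brho^T&\mathbf 0\end{pmatrix},\qquad
\|\bE_{\bom}\|_2\le2^{-1/2}.
\]
Let $(\bom',\brho')$ be an independent copy of $(\bom,\brho)$. The $\chi^2$ divergence of the mixture
over $\bom$ from the standard normal law satisfies
\[
1+\chi^2=\E\det(\bI-\bE_{\bom}\bE_{\bom'})^{-N/2}
=\E\big(1-\|\bff\|_2^2\,\brho^T\brho'\big)^{-N}\le\E\exp\big(N|\bom^T\bom'|/r\big).
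\]
Here we used $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$. The right side tends to one, because
$\bom^T\bom'/\sqrt r$ is sub-Gaussian with variance proxy one and $N/\sqrt r\to0$.

Both mixtures are therefore within $o(1)$ of the standard normal law in total variation. For any
estimator, the probabilities of $\{|\check\lambda-\vartheta|\ge1/2\}$ under the two mixtures add up to at
least $1-o(1)$. Discarding the prior mass on which $1\notin\cI$ costs a further $o(1)$.
\qqed

\begin{lemma}\label{lfit}
Let A1 and A2(a) hold, let $\bB$ be any matrix, and let the medians in (\ref{fit}) be $\tau$-accurate
with $\tau\le\tau_0$.
\begin{itemize}
\item[(a)] If the fit is accepted, then $\|\bar\bth_j-\bth_j\|_2\le C_1\tau$, where $C_1$ depends only on
$K$.
\item[(b)] If $j\in\cI$ and $\|(\bB-\bA)^T\bw_j\|_2\le K^{-4}/2$, then the fit is accepted.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Accuracy gives $\|\wh\bGa_j-\bZ_j^T\bX_j\|_2\le C\tau$. By (\ref{yw}) it also gives
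$\|[\be_j,\bZ_j]_1-\wh\bGa_j\bth_j\|_2\le C\tau$. For an accepted fit, $\wh\bGa_j^+\wh\bGa_j=\bI_3$ and
$\|\wh\bGa_j^+\|_2\le4K^3$. This proves (a).

For (b), let $\bc$ be a unit vector and $\bx=\bG_j\bc$. Then $\|\bSi_0\bx\|_2\ge1/K$, so
$\|\bx\|_2\ge K^{-2}$. The distance from $\bx$ to $\cV_j(\bB)$ is at most $K^{-4}/2$. Splitting $\bx$
into its projection on $\cV_j(\bB)$ and a remainder, we get
\[
K^{-1}\|\bx\|_2^2\le\bx^T\bSi_0\bx\le\|\bx\|_2\|\bZ_j^T\bSi_0\bx\|_2+\tfrac12K^{-3}\|\bx\|_2 .
\]
Hence $\|\bZ_j^T\bX_j\bc\|_2\ge K^{-3}/2$, and
$\sigma_{\min}(\wh\bGa_j)\ge K^{-3}/2-C\tau\ge K^{-3}/4$.
\qqed

\begin{lemma}\label{ldesc}
Let A1 and A2(a) hold, and let $\tau\le\tau_0$ and $u=|\cU|$. Suppose that
$\|\bar\bth_j-\bth_j\|_2\le C_1\tau$ for all $j\notin\cU$, and that a descent of $T$ steps uses only
$\tau$-accurate medians. Then its output $\bB$ satisfies, for some matrix $\bA_*$,
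\[
\|\bA_*-\bA\|_2\le C\tau,\qquad \|\bA_*-\bB\|_F\le\sqrt u\,\{3K^4(1-\nu)^T+C\tau\}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\bla_0^*,\bla_1^*,\bla_2^*$ consist of the true coefficients on $\cU$ and the stored estimates off
$\cU$. Define $\bS_*$ and $\bA_*$ from them as in Section 2.1. Since $\|\bS_*-\bS\|_2\le KC_1\tau$, we
have $\|\bS_*^{-1}\|_2\le2K$. The identity
\[
\bS_*(\bA_*-\bA)=D(\bla_0^*-\bla_0)\bW\bA+D(\bla_1^*-\bla_1)+D(\bla_2^*-\bla_2)\bW
\]
and $\|\bA\|_2\le2K^3$ give $\|\bA_*-\bA\|_2\le C\tau$ and $\|\bA_*\|_2\le3K^3$.

The matrix $\bar\bS$ consists of $p-u$ rows of $\bS_*$. So $\bP$ is an orthogonal projection of rank $u$,
and $\bar\bS\bP=\mathbf 0$. Write $\bDe=\bA_*-\bB$ for the current iterate $\bB$. Since
$\bar\bS\bA_*=\bar\bD$, initially $\bDe=\bP\bA_*$ and $\|\bDe\|_F\le3K^3\sqrt u$. By (\ref{step}),
$\bP\bDe=\bDe$ at every step.

Let $\Pi$ act on $p\times p$ matrices by projecting row $j$ on $\cV_j(\bB)$ for $j\in\cU$ and setting the
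other rows to zero. It is an orthogonal projection for $\langle\cdot,\cdot\rangle$, and it commutes with
left multiplication by diagonal matrices. The rows of $\bS_*\bDe$ off $\cU$ vanish. Those on $\cU$ are
given by (\ref{key}). Hence
\begin{equation}\label{inv}
\Pi(\bS_*\bDe)=\bS_*\bDe .
\end{equation}
Put $\bF=\bDe\bSi_0$ and $\kappa^2=\|\Pi\bF\|_F^2+\|\Pi(\bW\bF)\|_F^2$. By (\ref{inv}),
\[
K^{-1}\|\bS_*\bDe\|_F^2\le\langle\bS_*\bDe,\bS_*\bF\rangle
=\langle\bS_*\bDe,\ \Pi\bF-D(\bla_0^*)\Pi(\bW\bF)\rangle\le2K\kappa\|\bS_*\bDe\|_F .
\]
Thus $\|\bDe\|_F\le4K^3\kappa$. For the norm $f(\bDe)=\|\bDe\bSi_0^{1/2}\|_F$ this gives
\begin{equation}\label{pl}
f(\bDe)^2\le16K^7\kappa^2 .
\end{equation}

Consider first the noiseless direction $\bD=\bP\{\Pi\bF+\bW^T\Pi(\bW\bF)\}$. Since $\bP\bF=\bF$, we have
$\langle\bF,\bD\rangle=\kappa^2$. Also $f(\bD)^2\le4K^3\kappa^2=\kappa^2/\eta$. By (\ref{pl}),
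\[
f(\bDe-\eta\bD)^2=f(\bDe)^2-2\eta\kappa^2+\eta^2f(\bD)^2\le f(\bDe)^2-\eta\kappa^2
\le(1-4\nu)f(\bDe)^2 .
\]

Next, $\bSi_1-\bB\bSi_0=\bF+(\bA-\bA_*)\bSi_0$. For $j\in\cU$ and $\ba\in\{\be_j,\bw_j\}$, accuracy
therefore yields
\[
\|\br_j(\ba)-\bZ_j\bZ_j^T\bF^T\ba\|_2\le2\tau(\|\ba\|_2+\|\bB^T\ba\|_2)+C\tau
\le C\tau(1+\|\bDe^T\ba\|_2).
\]
Summing the squares over $j\in\cU$ gives
\[
\|\wh\bF_1-\Pi\bF\|_F+\|\wh\bF_2-\Pi(\bW\bF)\|_F\le C\tau(\sqrt u+\|\bDe\|_F).
\]
For $\tau_0$ small enough, the error $\bDe'$ after the step (\ref{step}) thus satisfies
\[
f(\bDe')\le(1-2\nu+C\tau)f(\bDe)+C\tau\sqrt u\le(1-\nu)f(\bDe)+C\tau\sqrt u .
\]
Iterate this $T$ times and use $K^{-1/2}\|\bDe\|_F\le f(\bDe)\le K^{1/2}\|\bDe\|_F$.
\qqed

\begin{lemma}\label{lmom}
Let A1 and A2 hold. Consider a block of length $k\le n$ starting at $t_0$, and put
$\bN_v=\wh\bSi_v-\bSi_v$. There is an event $\cE\in\cF_{t_0+m+k}$ with $P(\cE^c)\le\pi_n$ such that, for
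$v=0,1$ and all $\cF_{t_0}$-measurable vectors $\ba,\bb$,
\[
\E\{(\ba^T\bN_v\bb)^21_\cE\,|\,\cF_{t_0}\}\le C_0\|\ba\|_2^2\|\bb\|_2^2/k .
\]
Here $C_0$ depends only on $K$ and $\gamma$. We may take $\pi_n=Cnp^4e^{-m/C}$ under (I) or (II), and
$\pi_n=2K/m$ under (III).
\end{lemma}

\noindent{\bf Proof.}
We may assume that $t_0=0$ and that $\ba,\bb$ are unit vectors. We first show that, for non-random
$\ba,\bb$,
\begin{equation}\label{unc}
\E(\ba^T\bN_v\bb)^2\le C/k .
\end{equation}
The products $X_t=(\ba^T\by_{t-1+v})(\bb^T\by_{t-1})$ are bounded by $K^2$ in $L_{2+\gamma/2}$. Under (II)
or (III), (\ref{unc}) follows from Davydov's inequality. Under (I), stationarity gives
$\by_t=\sum_{j\ge0}\bA^j\bS^{-1}\bve_{t-j}$. For $t\ge0$ write $\by_t=\by_t^\circ+\bd_t$, where
$\bd_t=\bA^t\by_0$ and the process $\by^\circ$ is independent of $\cF_0$. Then
$\|\ba^T\bd_t\|_{L_4}\le K^2e^{-t/K}$ and $\|\ba^T\by_t^\circ\|_{L_4}\le C$. For $t\ge1$, replacing $\by$
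by $\by^\circ$ changes $X_t$ by at most $Ce^{-t/K}$ in $L_2$. Hence $|\cov(X_t,X_0)|\le Ce^{-t/K}$, and
(\ref{unc}) holds again.

\emph{Case (I).} Let $\cE=\{\|\by_0\|_2\le e^{m/K}\}$, so that $P(\cE^c)\le Kpe^{-2m/K}$. On $\cE$ we have
$\|\bd_t\|_2\le Ke^{-(t-m)/K}$, and the block involves only times $t\ge m$. Let $\bN_v^\circ$ be $\bN_v$
with $\by$ replaced by $\by^\circ$ in $\wh\bSi_v$. By the Minkowski and Cauchy-Schwarz inequalities,
$\ba^T(\bN_v-\bN_v^\circ)\bb$ has $L_2$ norm at most $C/k$. This holds unconditionally for non-random
$\ba,\bb$, and conditionally on $\cF_0$, on $\cE$, for $\cF_0$-measurable $\ba,\bb$. The first bound shows
that $\bN_v^\circ$ satisfies (\ref{unc}). As $\bN_v^\circ$ is independent of $\cF_0$, the second bound
proves the claim.

\emph{Case (II).} Let $X$ be one of the $2p^4$ products of two entries of the same $\bN_v$. It depends on
$\{\by_t,t\ge m\}$, and $\|X\|_{L_{1+\gamma/4}}\le4K^4$. Davydov's inequality, applied to $X$ and the sign
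of $\E(X|\cF_0)-\E X$, gives $\E|\E(X|\cF_0)-\E X|\le C\alpha(m)^{\gamma/(4+\gamma)}$. Let $\cE\in\cF_0$ be
the event that these $2p^4$ absolute differences add up to at most $1/n$. Markov's inequality gives
$P(\cE^c)\le\pi_n$. Now $(\ba^T\bN_v\bb)^2$ is a combination of the $X$'s with coefficients in $[-1,1]$.
On $\cE$ its conditional mean is therefore at most $C/k+1/n$, by (\ref{unc}).

\emph{Case (III).} Let $\mu_1$ be the joint law of $(\by_t)_{t\le0}$ and $(\by_t)_{m\le t\le m+k}$, and let
$\mu_0$ be the product of the two marginal laws. Let $\cE=\{d\mu_1/d(\mu_0+\mu_1)\le2/3\}$. On $\cE^c$ we
have $\mu_1\ge2\mu_0$. So $\mu_1(\cE^c)\le2(\mu_1-\mu_0)(\cE^c)\le2\beta(m)\le2K/m$, by (\ref{beta}). On
$\cE$ we have $\mu_1\le2\mu_0$. For every $B\in\cF_0$, (\ref{unc}) then gives
\[
\E\{1_B1_\cE(\ba^T\bN_v\bb)^2\}\le2\int1_B(\ba^T\bN_v\bb)^2d\mu_0\le CP(B)/k ,
\]
which is the claim.
\qqed

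\begin{lemma}\label{lmed}
Let A1 and A2 hold. Consider a batch with block length $k\le n$ starting at $t_0$, and at most $16p$
medians with $\cF_{t_0}$-measurable arguments. With probability at least $1-16p2^{-L}-L\pi_n$, all of them
are $\tau$-accurate with $\tau=4\sqrt{C_0/k}$.
\end{lemma}

\noindent{\bf Proof.}
The events $\cE_1,\ldots,\cE_L$ of Lemma \ref{lmom} for the $L$ blocks all occur with probability at least
$1-L\pi_n$. Fix one median $[\ba,\bb]_v$. Call block $l$ bad if $\cE_l$ occurs and
$|\ba^T\bN_v\bb|>\tau\|\ba\|_2\|\bb\|_2$ in that block. This event is determined by the end of the block.
By Lemma \ref{lmom}, its conditional probability at the start of the block is at most $1/16$. Hence any
given $j$ blocks are all bad with probability at most $16^{-j}$. So at least $L/2$ blocks are bad with
probability at most $2^L16^{-L/2}=2^{-L}$. If every $\cE_l$ occurs and fewer than $L/2$ blocks are bad, the
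median is $\tau$-accurate. A union bound over the medians completes the proof.
\qqed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J.D. and Krueger, A.B. (1995). Split-sample instrumental variables estimates of the return to
schooling. {\it J. Bus. Econom. Statist.} 13, 225--235.

Aquaro, M., Bailey, N. and Pesaran, M.H. (2021). Estimation and inference for spatial models with
heterogeneous coefficients: an application to US house prices. {\it J. Appl. Econometrics} 36, 18--44.

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal
instruments with an application to eminent domain. {\it Econometrica} 80, 2369--2429.

Brundy, J.M. and Jorgenson, D.W. (1971). Efficient estimation of simultaneous equations by instrumental
variables. {\it Rev. Econom. Statist.} 53, 207--224.

Chao, J.C. and Swanson, N.R. (2005). Consistent estimation with a large number of weak instruments.
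{\it Econometrica} 73, 1673--1692.

Chen, J., Cui, G., Sarafidis, V. and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic
panel models with interactive effects. arXiv:2501.18467.

Dou, B., He, J., Tiwari, S. and Yao, Q. (2025). Spatio-temporal autoregressions for high dimensional
matrix-valued time series. arXiv:2508.10291.

Dou, B., Parrella, M.L. and Yao, Q. (2016). Generalized Yule-Walker estimation for spatio-temporal models
with unknown diagonal coefficients. {\it J. Econometrics} 194, 369--382. arXiv:1505.01177.

Fan, J. and Yao, Q. (2003). {\it Nonlinear Time Series}. Springer.

Gao, Y., Li, F., Zhu, X. and Wang, H. (2026). Vector autoregression with attention for high-dimensional
time-series. arXiv:2612.32814.

Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions.
{\it J. Econometrics} 208, 211--230.

Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian
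Models}. Springer.

Lee, L.F. (2003). Best spatial two-stage least squares estimators for a spatial autoregressive model with
autoregressive disturbances. {\it Econometric Rev.} 22, 307--335.

Ma, Y., Guo, S. and Wang, H. (2023). Sparse spatio-temporal autoregressions by profiling and bagging.
{\it J. Econometrics} 232, 132--147.

Mikusheva, A. (2021). Many weak instruments in time series econometrics. Working paper.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. {\it Rev. Econom. Stud.} 89,
2663--2686.

Nemirovsky, A.S. and Yudin, D.B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}.
Wiley.

Reuvers, H. and Wijler, E. (2024). Sparse generalized Yule-Walker estimation for large spatio-temporal
autoregressions with an application to NO$_2$ satellite data. {\it J. Econometrics} 239.

Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

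Wold, H. (1965). A fix-point theorem with econometric background. {\it Ark. Mat.} 6, 209--240.

Yu, J., de Jong, R. and Lee, L.F. (2008). Quasi-maximum likelihood estimators for spatial dynamic panel
data with fixed effects when both $n$ and $T$ are large. {\it J. Econometrics} 146, 118--134.

\endgroup
\end{document}
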